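# Query Lower Bounds and a Lazy Weighting Algorithm for Log-Concave Multi-Target Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of multi-target sampling, the case of Multi-Objective Distributional Optimization in which the objectives are KL divergences to $K$ targets. Multiple Wasserstein Gradient Descent (MWGraD) and its successors aim to move a standard Gaussian to the Pareto set without worsening any objective. For smooth, strongly log-concave targets, idealized variants meet both goals up to $\epsilon^2$ in $O(\log(1/\epsilon))$ iterations. We show that no algorithm that evaluates the targets pointwise can match this rate in queries. For two such targets in dimension $\Theta(\log(1/\epsilon))$, producing a single sample whose law meets both goals takes $\tilde\Omega(\epsilon^{-2})$ queries under a fixed budget and $\tilde\Omega(\epsilon^{-1})$ queries in expectation, even with exact derivatives of all orders. One target needs only polylogarithmically many. Both bounds follow from a tail bound: for each $t$ up to $\tilde\Theta(\epsilon^{-2})$, some instance forces more than $t$ queries with probability $\tilde\Omega(t^{-1/2})$. We also give one algorithm that attains all of these bounds, up to a factor polynomial in $K$, the dimension, the regularity constants and $\log(1/\epsilon)$.

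## 1 Introduction

Sampling from a density $\pi\propto e^{-V}$ amounts to minimizing the Kullback–Leibler (KL) divergence $\mathrm{KL}(q\|\pi)$ over distributions $q$. When $V$ is smooth and strongly convex, accuracy is cheap. Metropolis chains reach error $\epsilon$ with a number of evaluations of $V$ that is logarithmic in $1/\epsilon$ [Andrieu et al., 2024]. Accuracy is also cheap in smooth, strongly convex multi-objective optimization (MOO) over vectors, where gradient methods converge linearly.

Multi-Objective Distributional Optimization (MODO), introduced by Nguyen et al. [2025], joins the two problems. Its main example is multi-target sampling:
$$\min_q\ \big(F_1(q),\dots,F_K(q)\big),\qquad F_k(q)=\mathrm{KL}(q\|\pi_k).\tag{1}$$
Their algorithm MWGraD draws particles from $\gamma=\mathcal N(0,I_d)$ and moves them along a direction designed to decrease all objectives. Under geodesic smoothness, their analysis gives $\Theta(\epsilon^{-4})$ iterations for $\epsilon$-accurate Pareto stationarity, up to a term for the gradient error.

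The strongest guarantee we know for (1) is due to Nguyen [2026]. For smooth, strongly log-concave targets, that work's accelerated proximal method keeps every objective at or below its initial value. It comes within $\epsilon^2$ of the Pareto set in $O(\log(1/\epsilon))$ iterations. Each iteration, however, acts on a whole distribution. This leaves open whether an implementation that sees the targets at finitely many points can keep the logarithmic rate.

We show that it cannot. Call $q$ an *$\epsilon$-Pareto improvement* if it is within $\epsilon^2$ of the Pareto set in KL divergence and no objective exceeds its value at $\gamma$ by more than $\epsilon^2$. We ask only for one sample whose law has this property. For smooth, strongly log-concave targets, fixed $K$, and dimension a sufficiently large constant times $\log(1/\epsilon)$, the optimal numbers of queries are as follows. Tildes hide logarithmic factors.

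| | Fixed budget | Expected number |
|---|---|---|
| $K=1$ | $\mathrm{polylog}(1/\epsilon)$ | $\mathrm{polylog}(1/\epsilon)$ |
| $K\ge2$ | $\tilde\Theta(\epsilon^{-2})$ | $\tilde\Theta(\epsilon^{-1})$ |

Theorem 1 gives the lower bounds for all adaptive randomized algorithms. It also gives a polynomial fixed-budget bound in every fixed dimension $d\ge2$. Theorem 2 gives the matching algorithm. Like MWGraD, it updates a weight vector by projected gradient steps, but it takes these steps only when a sampling decision requires them.

## 2 Related Works

**Multi-Objective Distributional Optimization.** MWGraD extends MGDA [Désidéri, 2012] and MT-SGD [Phan et al., 2022]. Nguyen et al. [2026] analyze its continuous-time flow, along which no objective increases, and an accelerated flow. Nguyen [2026] gives discrete-time rates and a closed form for the Pareto merit function. Sampaio [2025] proves oracle lower bounds for Euclidean MOO, which are logarithmic in $1/\epsilon$ under strong convexity. We are not aware of a published query lower bound specific to (1).

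**Lower Bounds for Sampling.** For one strongly log-concave target with an exact oracle, lower bounds concern the condition number and the dimension [Chewi et al., 2023a; Zhou and Suzuki, 2026]. Bounds polynomial in the accuracy are known for non-log-concave targets [Chewi et al., 2023b; He and Zhang, 2025] and for heavy-tailed gradient noise [Chen et al., 2026]. Our instances have neither feature. We borrow the device of hiding small bumps in a density from this literature. Applying Markov's polynomial inequality to an averaged acceptance probability is the method of Nisan and Szegedy [1994].

**Adaptive Sampling Algorithms.** Refining a confidence interval until a Metropolis decision is determined is due to Korattikara et al. [2014] and Bardenet et al. [2014]. Our step sizes follow Bartlett et al. [2007]. Our gradient estimator averages over the swap of two samples, as in infinite swapping [Dupuis et al., 2012]. The analysis uses a leave-one-out leverage bound, as in Forster and Warmuth [2002].

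## 3 Preliminaries

### 3.1 Basic Concepts of Multi-Target Sampling

Let $\pi_k\propto e^{-V_k}$ on $\mathbb R^d$ for $k\in[K]$. Let $\mathcal W\subset\mathbb R^K$ be the probability simplex, with vertices $e_k$. We write $|\cdot|$ for the Euclidean norm.

**Assumption 1 (Regular targets).** For a known $L\ge2$, each $V_k$ is twice continuously differentiable, $L^{-1}I\preceq\nabla^2V_k\preceq LI$, and $|\nabla V_k(0)|\le L$.

For $w\in\mathcal W$, put $V_w=\sum_kw_kV_k$ and $\pi_w\propto e^{-V_w}$. The distributions $\pi_w$ form the weak Pareto set, and the usual merit function equals $\min_w\mathrm{KL}(q\|\pi_w)$ [Nguyen, 2026].

**Definition 1 (Pareto improvement).** A distribution $q$ is an $\epsilon$-Pareto improvement if
$$F_k(q)\le F_k(\gamma)+\epsilon^2\quad\text{for all }k\in[K],\tag{2}$$
$$\min_{w\in\mathcal W}\mathrm{KL}(q\|\pi_w)\le\epsilon^2.\tag{3}$$

The aggregated velocity of MWGraD is $\nabla\log(q/\pi_w)$. Its squared norm is the relative Fisher information $\mathcal I(q\|\pi_w)=\int|\nabla\log(q/\pi_w)|^2q$. Hence $q$ is an $\epsilon$-accurate Pareto stationary distribution in the sense of Nguyen et al. [2025] exactly when
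$$\min_{w\in\mathcal W}\mathcal I(q\|\pi_w)\le\epsilon^2.\tag{4}$$
Under Assumption 1, the log-Sobolev inequality of Bakry and Émery [1985] reads
$$\mathrm{KL}(q\|\pi_w)\le\tfrac L2\,\mathcal I(q\|\pi_w).\tag{5}$$
Our hard instances have $L=2$, so (4) implies (3) on them. Our algorithm achieves both. All results therefore also hold with (4) in place of (3).

We write $\mathrm{TV}$ for total variation distance and $H(p,q)^2=\int(\sqrt p-\sqrt q)^2$ for squared Hellinger distance. We use $\mathrm{TV}\le H\le\sqrt{\mathrm{KL}}$ and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

### 3.2 Basic Concepts of Query Complexity

**Definition 2 (Query algorithm).** A query at $x$ returns the values at $x$ of all $V_k$ and of all their derivatives that exist. An algorithm makes adaptive randomized queries and returns a point of $\mathbb R^d$. Computation is free. We write $Q$ for the number of queries. The *output law* is the law of the returned point over all of the algorithm's randomness.

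A particle method fits this model by returning a uniformly chosen particle. If it queries each particle once per iteration, then $Q$ is the number of particles times the number of iterations.

## 4 Query Complexity of Pareto Improvement

### 4.1 Hard Instances and Lower Bound

Write $x=(z,y)\in\mathbb R\times\mathbb R^{d-1}$, and use $\gamma$ for the standard normal density in any dimension. For a small $A>0$, we take
$$\pi_1(z,y)=\gamma(z-A)\,\big(1+b(y)\big)\gamma(y),\qquad \pi_2(z,y)=\gamma(z+A)\,\gamma(y).\tag{6}$$
Here $b$ is an odd sum of small bumps, placed in a random fraction $\theta$ of the cells of a grid.

If there are no bumps, then $\gamma$ is Pareto optimal and the output must stay near it. Once $\theta$ exceeds roughly $A^2$, every acceptable output is close to some $\pi_w$ with little weight on $\pi_1$. The probability of $\{z>0\}$ must then drop by a constant times $A$. For every $\theta$, condition (2) keeps this probability within $O(A)$ of $1/2$. An algorithm that rarely makes many queries cannot produce so steep a change within so narrow a range.

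**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $K\ge2$, $d\ge2$ and $0<100\epsilon\le A\le1/2$. Suppose that, on every instance satisfying Assumption 1 with $L=2$, an algorithm's output law is within total variation $\epsilon$ of an $\epsilon$-Pareto improvement. Let $t\ge1$ satisfy one of the following:*

*(a) $t\le c\,A^{-2}/\log^8(1/A)$, and $d\ge2+2\log_2(1/A)$;*

*(b) $t\le c\,d^{-6}A^{-2(d-1)/(d+3)}/\log^2(1/A)$.*

*Then on some such instance,*
$$\mathbb P(Q>t)\ge A/100.$$

The proof is in Appendix A. The hard potentials are infinitely differentiable, with Hessians between $\frac12I$ and $\frac32I$. The hard densities are normalized, so knowing the normalizing constants does not help.

Take $A=100\epsilon$. In the dimensions of part (a), any particle version of MWGraD that meets (2) and (4) must spend $\tilde\Omega(\epsilon^{-2})$ evaluations in total. This holds whatever its step sizes, weight updates and velocity estimators are. Part (b) gives $\tilde\Omega(\epsilon^{-2/5})$ already in the plane.

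### 4.2 Algorithm and Implementation

Let $U_k(x)=V_k(x)-V_k(0)-|x|^2/2$ and $U=(U_1,\dots,U_K)$, so that $\pi_w\propto\gamma\,e^{-\langle w,U\rangle}$. For every $q$,
$$F_k(q)=\mathrm{KL}(q\|\pi_w)+\langle e_k-w,\mathbb E_qU\rangle+\text{const}(k,w).\tag{7}$$
In particular,
$$F_k(\pi_w)-F_k(\gamma)=-\mathrm{KL}(\gamma\|\pi_w)+\langle\mathbb E_\gamma U-\mathbb E_{\pi_w}U,\;w-e_k\rangle.\tag{8}$$
The vector $\mathbb E_\gamma U-\mathbb E_{\pi_w}U$ is the gradient of $w\mapsto\mathrm{KL}(\gamma\|\pi_w)$. So a minimizer of this function worsens no objective, which is the Pythagorean property of reverse information projection [Csiszár and Matúš, 2003]. The first term of (8) is slack that can absorb estimation error.

The algorithm has a horizon $N$, which is a power of two, and parameters $R,T,\Gamma$ that are fixed in Appendix C. Let $\Omega=\{|x|\le R\}$, and let $\gamma^\circ$ be $\gamma$ conditioned on $\Omega$. All Metropolis chains below start from $\gamma^\circ$, run for $T$ steps, and use proposals $\mathcal N(x,\sigma^2I)$ with $\sigma^2=1/(2Ld)$.

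**Update of the weights.** Start with uniform $w^{(1)}$ and $S_0=1$. At step $i$, draw $X_i\sim\gamma^\circ$. Independently, let $Y_i$ be the end of a Metropolis chain for $\pi_{w^{(i)}}$, replaced by $0$ if it lies outside $\Omega$. With $\Pi_{\mathcal W}$ denoting Euclidean projection, set
$$\begin{gathered}Z_i=U(X_i)-U(Y_i),\qquad s_i=\tanh\tfrac12\langle w^{(i)},Z_i\rangle,\qquad S_i=S_{i-1}+s_i^2,\\ g_i=s_iZ_i+\tfrac1{16}s_i^2\,w^{(i)},\qquad w^{(i+1)}=\Pi_{\mathcal W}\big(w^{(i)}-64\,g_i/S_i\big).\end{gathered}\tag{9}$$
Let $\bar w_n=\frac1n\sum_{i\le n}w^{(i)}$ and $W=\bar w_N$.

The term $s_iZ_i$ estimates the gradient, with a variance controlled by the slack. The second term of $g_i$ concentrates the weights around one deterministic point. This matters because a mixture of Pareto optimal distributions need not be Pareto optimal.

**Lazy decisions.** The output comes from a Metropolis chain for $\pi_W$, but $W$ is usually never computed. A proposal $y$ from $x$ is accepted when $E\ge V_W(y)-V_W(x)$, where $E$ is a standard exponential variable. We replace $W$ by $\bar w_n$, and double $n$ only when the comparison is too close to call.

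To decide when that is, draw independent $X_1',X_2',\ldots\sim\gamma^\circ$, put $\phi(x)=(U(x),1)\in\mathbb R^{K+1}$, and define
$$M_n=S_nI+\sum_{i\le n}\phi(X_i')\phi(X_i')^\top,\qquad \|v\|_n^2=v^\top M_n^{-1}v,\qquad \rho_n(x,y)=\Gamma\|\phi(y)-\phi(x)\|_n.\tag{10}$$
We use $\rho_n$ as a confidence radius. The full procedure is Algorithm 1 in Appendix B.

### 4.3 Convergence and Cost Analysis

**Theorem 2.** *Let Assumption 1 hold and let $0<\epsilon\le1/2$. Put $\Lambda=(KdL\log(e/\epsilon))^C$, where $C$ is a sufficiently large absolute constant. With suitable parameters, Algorithm 1 uses only values of the potentials, and its output law satisfies (2), (3) and (4). Moreover,*
$$Q\le\Lambda\epsilon^{-2}\ \text{ always},\qquad \mathbb P(Q>t)\le\Lambda\,t^{-1/2}\ \text{ for all }t\ge1.$$
*If $K=1$, or if (2) is not required, a fixed budget of $\Lambda$ queries suffices.*

The proof is in Appendix C. Together, the two theorems determine the moments of the optimal cost.

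**Corollary 3.** *Fix $K\ge2$, $L\ge2$ and $p\in(1/2,\infty]$. Let $2+2\log_2(1/\epsilon)\le d\le\log^{O(1)}(1/\epsilon)$. Among algorithms whose output law is an $\epsilon$-Pareto improvement on every instance satisfying Assumption 1, the least possible worst-instance value of $(\mathbb EQ^p)^{1/p}$ is*
$$\tilde\Theta\big(\epsilon^{-2+1/p}\big)\qquad\text{as }\epsilon\to0.$$
*Here $p=\infty$ means a fixed budget. Algorithm 1 attains the bound for all $p$ at once.*

*Proof.* For the lower bound, apply Theorem 1(a) with $A=100\epsilon$. For the upper bound with finite $p$, Theorem 2 gives $\mathbb EQ^p\le1+\int_1^{\Lambda\epsilon^{-2}}p\Lambda t^{p-3/2}\,dt$. The case $p=\infty$ is immediate. ∎

## 5 Conclusion

For smooth, strongly log-concave targets, reaching the Pareto set costs polylogarithmically many queries in $1/\epsilon$, and worsening no objective costs none. Doing both costs $\tilde\Theta(\epsilon^{-2})$ queries under a fixed budget and $\tilde\Theta(\epsilon^{-1})$ in expectation, in the regime of Corollary 3. Linear iteration rates for MODO therefore cannot carry over to query counts. We do not claim that the fixed-dimension exponent in Theorem 1(b) is sharp, and we have not optimized the dependence on $K$, $d$ and $L$.

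## A Proof of Theorem 1

It suffices to treat $K=2$, since further targets can be copies of $\pi_2$. We prove the conclusion whenever an integer $1\le m\le d-1$ and an even integer $\ell\ge2$ satisfy
$$\ell^{m+4}\ge A^{-2},\qquad 1\le t\le\frac{c_1}{A^2m^6\ell^4\log^2(1/A)},\tag{11}$$
where $c_1$ is a small absolute constant. Part (a) follows with $\ell=2$ and $m=\lceil2\log_2(1/A)\rceil$. Part (b) follows with $m=d-1$ and $\ell$ the least even integer that is at least $A^{-2/(d+3)}$. We may assume that $t$ is an integer.

**Construction.** Cut $\mathbb R$ into $\ell$ intervals of standard normal mass $1/\ell$. The cut points are symmetric about $0$ and include $0$. Put $\rho=1/(2m\ell)$. Mollifying an indicator gives a smooth even function $\psi:\mathbb R\to[0,1]$ with the following properties:

- $\psi$ vanishes near the cut points;
- $\psi=1$ at distance at least $\rho$ from them;
- $|\psi'|=O(\rho^{-1})$ and $|\psi''|=O(\rho^{-2})$.

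In each interval, $\{\psi\ne1\}$ has mass at most $2\rho/\sqrt{2\pi}\le\rho$. This is a fraction at most $1/(2m)$ of the interval's mass.

The intervals divide the first $m$ coordinates of $y$ into $\ell^m$ cells. These form $M=\ell^m/2$ pairs $\{C_j,-C_j\}$. For $\mathcal S\subseteq[M]$, define
$$b_{\mathcal S}(y)=a\prod_{i=1}^m\psi(y_i)\sum_{j\in\mathcal S}\big(\mathbf 1_{C_j}(y)-\mathbf 1_{-C_j}(y)\big),\qquad a=\frac{c_0}{m^3\ell^2}.$$
Instance $\mathcal S$ is (6) with $b=b_{\mathcal S}$ and $V_k=-\log\pi_k$.

The function $b_{\mathcal S}$ is smooth and odd, so $\pi_1$ integrates to one. Each entry of $\nabla^2\log(1+b_{\mathcal S})$ is $O(a\rho^{-2})$, so its operator norm is $O(am\rho^{-2})=O(c_0)$. Fix $c_0\le1/2$ so that this norm is at most $1/2$. Since $|\nabla V_k(0)|=A$, Assumption 1 holds with $L=2$.

We record two more facts. First, the answer to a query depends on $\mathcal S$ through at most one bit $\mathbf 1\{j\in\mathcal S\}$. Second, $(1-\frac1{2m})^m\ge\frac12$, so the sets $\{b_{\mathcal S}=a\}$ and $\{b_{\mathcal S}=-a\}$ each have Gaussian mass at least $|\mathcal S|/(4M)$.

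Set $\theta_0=2000A^2/a^2$.

**Lemma 4.** *Let $q$ be an $\epsilon$-Pareto improvement for instance $\mathcal S$, and put $u=q(z>0)-\frac12$. Then:*

*(i) $|u|\le1.2A$;*

*(ii) $u\ge-\epsilon$ if $\mathcal S=\emptyset$;*

*(iii) $u\le-A/6+\epsilon$ if $|\mathcal S|\ge\theta_0M/2$.*

*Proof.* (i) Since $F_2(\gamma)=A^2/2$, condition (2) gives $\mathrm{KL}(q\|\pi_2)\le A^2$. Pinsker's inequality then gives $|u|\le A/\sqrt2+A/\sqrt{2\pi}\le1.2A$.

(ii) If $\mathcal S=\emptyset$, then $\sqrt{\pi_1\pi_2}=e^{-A^2/2}\gamma$. Hence $\frac12(F_1(q)+F_2(q))=\mathrm{KL}(q\|\gamma)+A^2/2$. Averaging (2) over $k$ gives $\mathrm{KL}(q\|\gamma)\le\epsilon^2$, so $|u|\le\epsilon$.

(iii) Choose $w=(\omega,1-\omega)$ with $\mathrm{KL}(q\|\pi_w)\le\epsilon^2$. By the triangle inequality, $H(\pi_w,\pi_2)\le\epsilon+A\le2A$. The distribution $\pi_w$ is the product of $\mathcal N((2\omega-1)A,1)$ and $\nu\propto(1+b_{\mathcal S})^\omega\gamma$.

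Suppose that $\omega\ge1/4$. The function $\sqrt{\nu/\gamma}$ takes a constant value $v$ on $\{b_{\mathcal S}=a\}$. On $\{b_{\mathcal S}=-a\}$ it takes the value $\kappa v$, where
$$\kappa=\Big(\frac{1-a}{1+a}\Big)^{\omega/2}\le e^{-a/4}\le1-\frac a5.$$
Both sets have mass at least $\theta_0/8$. Therefore
$$H(\pi_w,\pi_2)^2\ge H(\nu,\gamma)^2\ge\frac{\theta_0}8\min_v\big[(v-1)^2+(\kappa v-1)^2\big]=\frac{\theta_0}8\cdot\frac{(1-\kappa)^2}{1+\kappa^2}\ge\frac{\theta_0a^2}{400}=5A^2.$$
This is a contradiction, so $\omega<1/4$. The mean of $z$ under $\pi_w$ is then below $-A/2$, which gives $\pi_w(z>0)\le\frac12-\frac A6$. Finally, $\mathrm{TV}(q,\pi_w)\le\epsilon$. ∎

A direct coupling shows that a procedure reading $t$ Bernoulli$(\theta)$ bits changes its mean by $O(t\theta)$. The next lemma gains a factor of almost $A$ when the mean stays in a range of width $O(A)$.

**Lemma 5.** *A randomized procedure adaptively reads at most $t$ of $M$ independent Bernoulli$(\theta)$ bits and returns a number in $[-1,1]$. Let $f(\theta)$ be its mean, and suppose that $|f|\le2A$ on $[0,1]$. With $r=\lceil\log_2(1/A)\rceil$,*
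$$|f(\theta)-f(0)|\le28\,r^2A\,t\,\theta\qquad\text{for all }\theta\in[0,1].$$

*Proof.* Answer the $i$-th distinct bit that is read with $B_i$, where $B_1,\dots,B_t$ are independent Bernoulli$(\theta)$ variables. Then $f(\theta)=\mathbb Eg(B_1,\dots,B_t)$ for a fixed function $g:\{0,1\}^t\to[-1,1]$.

In the multilinear expansion of $g$, each coefficient of degree $j$ is a signed sum of $2^j$ values of $g$. Hence $f(\theta)=\sum_jf_j\theta^j$ with $|f_j|\le\binom tj2^j\le(2t)^j$.

Put $\tau=1/(4t)$. For $\theta\le\tau$,
$$\Big|\sum_{j>r}f_j\theta^j\Big|\le2^{-r}\,\frac\theta\tau\le A\,\frac\theta\tau.$$
So the polynomial $P(\theta)=\sum_{j\le r}f_j\theta^j$ is bounded by $3A$ on $[0,\tau]$. Markov's inequality for polynomials of degree at most $r$ states that $\max_{[0,\tau]}|P'|\le(2r^2/\tau)\max_{[0,\tau]}|P|$. Thus
$$|f(\theta)-f(0)|\le(6r^2+1)A\theta/\tau\le28r^2At\theta.$$
For $\theta>\tau$, the claim follows from $|f(\theta)-f(0)|\le4A$. ∎

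*Proof of Theorem 1.* For small enough $c_1$, (11) implies
$$280\,r^2t\,\theta_0<1.\tag{12}$$
In particular, $\theta_0<1$. It also implies $\theta_0M\ge1000A^2\ell^{m+4}\ge1000$.

Suppose that $\mathbb P(Q>t)<A/100$ on every instance $\mathcal S$. Run the algorithm, and return $0$ if it requests more than $t$ queries. Otherwise return $\mathbf 1\{z>0\}-\frac12$, where $z$ is the first coordinate of its output. On each instance, the mean of this procedure is within $\epsilon+A/100\le A/50$ of a number $u$ as in Lemma 4.

Now include each $j$ in $\mathcal S$ independently with probability $\theta$, and let $f(\theta)$ be the overall mean. Parts (i) and (ii) give $|f|\le2A$ and $f(0)\ge-0.03A$.

At $\theta=\theta_0$, the Chernoff bound gives $\mathbb P(|\mathcal S|<\theta_0M/2)\le e^{-\theta_0M/8}\le e^{-125}$. Parts (i) and (iii) then give $f(\theta_0)\le-0.13A$.

By Lemma 5, $A/10\le28r^2At\theta_0$. This contradicts (12). ∎

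**Remarks.** The fixed-budget bound also holds for a method that returns a description of a distribution, such as a transport map, which is an $\epsilon$-Pareto improvement with probability at least $2/3$. By Lemma 4, such a method distinguishes $\theta=0$ from $\theta=\theta_0$ with advantage at least $1/4$. With $t$ queries, the two runs can be coupled to differ with probability at most $t\theta_0$. This again contradicts (12).

## B Algorithm

**Algorithm 1: Lazily Weighted Metropolis**

**Input:** a value oracle for $V_1,\dots,V_K$, and parameters $N,R,T,\Gamma$.
**Output:** one point of $\mathbb R^d$.

1. Draw $x\sim\gamma^\circ$ and set $n\leftarrow1$. Run the first step of (9) and draw $X_1'$.
2. Repeat $T$ times:
   - Draw $y\sim\mathcal N(x,\sigma^2I)$ and a standard exponential variable $E$.
   - While $n<N$ and $|E-V_{\bar w_n}(y)+V_{\bar w_n}(x)|\le\rho_n(x,y)$, set $n\leftarrow2n$ and extend the process (9) and the list $(X_i')$ to $n$ terms.
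   - If $E\ge V_{\bar w_n}(y)-V_{\bar w_n}(x)$, set $x\leftarrow y$.
3. If $x\notin\Omega$, set $x\leftarrow0$.
4. Return a draw from $\mathcal N(x,N^{-1}I)$.

The process (9), the points $X_i'$ and the outer chain use independent randomness. In the analysis we regard all $N$ terms as drawn in advance. The algorithm pays only for the terms that it reads.

## C Proof of Theorem 2

**Conventions.** Let $N\ge4$ and $\delta=N^{-5}$. We write $a\lesssim b$ if $a\le(KdL\log N)^Cb$ for an absolute constant $C$. The parameters $R$, $T$ and $\Gamma$ are chosen in this order. Each is $\lesssim1$ and depends only on $K,d,L,N$.

Each $\pi_w$ is $L^{-1}$-strongly log-concave, and its mode is within $L^2$ of the origin. By Gaussian concentration, we can choose $R\lesssim1$ with
$$\int_{\Omega^c}(1+|x|^4)\,p\le\delta\qquad\text{for }p=\gamma\text{ and for every }p=\pi_w.$$
We have $|U(x)|\lesssim1+|x|^2$ and $|\nabla V_k(x)|\lesssim1+|x|$. Fix $1\le B\lesssim1$ with $|U|\le B$ on $\Omega$. Let $p_w\propto\gamma^\circ e^{-\langle w,U\rangle}$ be $\pi_w$ conditioned on $\Omega$.

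Theorem 1 of Andrieu et al. [2024] covers $C^2$ potentials that are $\mu$-strongly convex and $L$-smooth. It shows that random-walk Metropolis with $\sigma^2=1/(2Ld)$ has $L^2$ spectral gap at least $3\cdot10^{-5}\mu/(Ld)$. Here $\mu=1/L$ and $\gamma^\circ/\pi_w\le2e^{2B}$. So for some $T\lesssim1$, the chain for any $\pi_w$ ends within total variation $\delta$ of $\pi_w$.

We also use a standard Freedman-type inequality. Let $(\xi_i)$ be adapted with $|\xi_i|\le1/\eta$, and let $\mathbb E_i$ denote expectation given the past before step $i$. With probability at least $1-\delta$, for all $n$,
$$\sum_{i\le n}\mathbb E_i\xi_i\le\sum_{i\le n}\xi_i+\eta\sum_{i\le n}\mathbb E_i\xi_i^2+\eta^{-1}\log(1/\delta).\tag{13}$$
This follows from $e^{-x}\le1-x+x^2$ on $[-1,1]$ and Ville's inequality.

### C.1 The mean update

Define
$$G(w)=\mathbb E_{\gamma^\circ}U-\mathbb E_{p_w}U,\qquad J(w,u)=\langle G(w)-G(u),w-u\rangle=\mathrm{KL}(p_w\|p_u)+\mathrm{KL}(p_u\|p_w).$$
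For independent $X\sim\gamma^\circ$ and $Y\sim p_w$, let $Z=U(X)-U(Y)$ and $s=\tanh\frac12\langle w,Z\rangle$. Put
$$\lambda(w)=\mathbb Es^2,\qquad \Phi(w)=G(w)+\tfrac1{16}\lambda(w)\,w.$$

**Lemma 6.** *We have $\mathbb E[sZ]=G(w)$ and*
$$\tfrac12H(\gamma^\circ,p_w)^2\le\lambda(w)\le4\,\mathrm{KL}(\gamma^\circ\|p_w),\qquad\big|\sqrt{\lambda(w)}-\sqrt{\lambda(u)}\big|\le2H(p_w,p_u).\tag{14}$$
*There is a point $w^*\in\mathcal W$ such that, with $\lambda_*=\lambda(w^*)$, every $w\in\mathcal W$ satisfies*
$$\langle\Phi(w),w-w^*\rangle\ge\tfrac34J(w,w^*)+\tfrac1{64}\big(\lambda(w)+\lambda_*\big)|w-w^*|^2.\tag{15}$$

*Proof.* Let $P=\gamma^\circ\otimes p_w$ and $P'=p_w\otimes\gamma^\circ$. Then $P/P'=e^{\langle w,Z\rangle}$, so $s=(P-P')/(P+P')$. Swapping $X$ and $Y$ changes the signs of both $Z$ and $s$. Hence
$$G(w)=\mathbb EZ=\tfrac12\int Z(P-P')=\tfrac12\int sZ(P+P')=\mathbb E[sZ].$$
In the same way, $\lambda(w)=D(P,P')^2$, where $D$ is Le Cam's distance:
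$$D(p,q)^2=\frac12\int\frac{(p-q)^2}{p+q}=\int\!\!\int_0^\infty\big(pe^{-p\tau}-qe^{-q\tau}\big)^2\,d\tau\,dx.$$
The second form shows that $D$ is a metric. The first shows that $H^2/2\le D^2\le H^2$.

The lower bound on $\lambda$ follows by taking marginals. The upper bound follows from the triangle inequality through $\gamma^\circ\otimes\gamma^\circ$. Replacing $w$ by $u$ moves each of $P$ and $P'$ by $D(p_w,p_u)$, which gives the last part of (14).

Let $w^*$ be a fixed point of the continuous map $w\mapsto\Pi_{\mathcal W}(w-\Phi(w))$, which exists by Brouwer's theorem. Write $\Delta=w-w^*$, $\lambda=\lambda(w)$ and $J=J(w,w^*)$. Then $\langle\Phi(w^*),\Delta\rangle\ge0$, and
$$\langle\Phi(w)-\Phi(w^*),\Delta\rangle=J+\tfrac1{32}(\lambda+\lambda_*)|\Delta|^2+\tfrac1{32}(\lambda-\lambda_*)\langle w+w^*,\Delta\rangle.$$
Since $H(p_w,p_{w^*})^2\le J/2$, (14) gives $|\lambda-\lambda_*|\le2\sqrt{J(\lambda+\lambda_*)}$. So the last term has absolute value at most
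$$\tfrac18\sqrt{J(\lambda+\lambda_*)}\,|\Delta|\le\tfrac14J+\tfrac1{64}(\lambda+\lambda_*)|\Delta|^2.$$
This proves (15). ∎

We write $p_*=p_{w^*}$.

### C.2 The weights

**Lemma 7.** *Outside an event of probability $\lesssim N^{-4}$, the following hold for all $n\le N$:*

*(a) $\mathrm{KL}(p_*\|p_{\bar w_n})+\lambda_*|\bar w_n-w^*|^2\lesssim1/n$;*

*(b) $S_n\lesssim1+n\lambda_*$ and $n\lambda_*\lesssim S_n$;*

*(c) $F_k(\pi_{\bar w_n})-F_k(\gamma)\lesssim1/n$ for all $k$.*

*Proof.* The conditional law of $Y_i$ is within total variation $2\delta$ of $p_{w^{(i)}}$. By coupling, at a cost of $2N\delta$ in probability, we may assume that it equals $p_{w^{(i)}}$. Then $\mathbb E_ig_i=\Phi(w^{(i)})$ and $\mathbb E_is_i^2=\lambda_i:=\lambda(w^{(i)})$. Put $J_i=J(w^{(i)},w^*)$.

For $u\in\mathcal W$, let $D_i=|w^{(i)}-u|^2$ and
$$\xi_i=\langle g_i,w^{(i)}-u\rangle-s_i^2D_i/128.$$
Since the projection is non-expansive,
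$$\langle g_i,w^{(i)}-u\rangle\le\frac{S_i}{128}(D_i-D_{i+1})+\frac{32|g_i|^2}{S_i}.$$
We have $|g_i|\le3B|s_i|$ and $\sum_{i\le n}s_i^2/S_i\le\log(1+n)$. Summing by parts gives
$$\sum_{i\le n}\xi_i\le1+288B^2\log(1+n).$$
Also $|\xi_i|\le4B|s_i|\sqrt{D_i}\le6B$, so $\mathbb E_i\xi_i^2\le16B^2\lambda_iD_i$. Apply (13) with $\eta=1/(4096B^2)$, once for each $u\in\{w^*,e_1,\dots,e_K\}$. This gives
$$\sum_{i\le n}\Big[\langle\Phi(w^{(i)}),w^{(i)}-u\rangle-\tfrac3{256}\lambda_i|w^{(i)}-u|^2\Big]\lesssim1.\tag{16}$$

(a) Take $u=w^*$ in (16) and use (15) to obtain
$$\sum_{i\le n}\big(J_i+\lambda_*|w^{(i)}-w^*|^2\big)\lesssim1.\tag{17}$$
The function $w\mapsto\mathrm{KL}(p_*\|p_w)$ is convex and at most $J(w,w^*)$. Jensen's inequality gives (a).

(b) Apply (13) to $\pm s_i^2$ with $\eta=1/2$. This shows that each of $S_n$ and $1+\sum_{i\le n}\lambda_i$ is $\lesssim$ the other. By (14), $\lambda_i\le2\lambda_*+4J_i$ and $\lambda_*\le2\lambda_i+4J_i$. Now use (17).

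(c) Write $\bar w=\bar w_n$, and let $\operatorname{avg}$ denote the average over $i\le n$. Take $u=e_k$ in (16). On $\mathcal W$ we have $\langle w,w-e_k\rangle\ge-\frac14$ and $|w-e_k|^2\le2$. Therefore
$$\operatorname{avg}\langle G(w^{(i)}),w^{(i)}-e_k\rangle-\tfrac1{16}\operatorname{avg}\lambda_i\lesssim1/n.\tag{18}$$
We transfer this bound to $\bar w$ in three steps.

First, $\operatorname{avg}\langle G(w^{(i)}),w^{(i)}-\bar w\rangle=\operatorname{avg}J(w^{(i)},\bar w)\ge0$. So the first term of (18) is at least $\langle\operatorname{avg}G(w^{(i)}),\bar w-e_k\rangle$.

Second, $\kappa=\log p_{\bar w}-\operatorname{avg}\log p_{w^{(i)}}$ is constant on $\Omega$. Integrating it against $p_*$ gives
$$\kappa=\operatorname{avg}\mathrm{KL}(p_*\|p_{w^{(i)}})-\mathrm{KL}(p_*\|p_{\bar w})\lesssim1/n.$$
By the AM–GM inequality, $\operatorname{avg}p_{w^{(i)}}\ge e^{-\kappa}p_{\bar w}$. These two probability densities are thus within total variation $\kappa$. It follows that $|\operatorname{avg}G(w^{(i)})-G(\bar w)|\lesssim1/n$.

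Third, (14) gives $\lambda_i\le8\,\mathrm{KL}(\gamma^\circ\|p_{\bar w})+8H(p_{w^{(i)}},p_{\bar w})^2$. By (17) and (a), the last term has average $\lesssim1/n$.

Combining the three steps with (18),
$$\langle G(\bar w),\bar w-e_k\rangle-\tfrac12\mathrm{KL}(\gamma^\circ\|p_{\bar w})\lesssim1/n.$$
The chain rule gives $\mathrm{KL}(\gamma\|\pi_{\bar w})\ge\gamma(\Omega)\,\mathrm{KL}(\gamma^\circ\|p_{\bar w})$, and $\gamma(\Omega)\ge\frac12$. The choice of $R$ gives $|G(\bar w)-\mathbb E_\gamma U+\mathbb E_{\pi_{\bar w}}U|\lesssim\delta$. So (c) follows from (8). ∎

**Lemma 8.** *For some $\Gamma\lesssim1$, outside an event of probability $\lesssim N^{-4}$,*
$$|\langle W-\bar w_n,U(y)-U(x)\rangle|\le\rho_n(x,y)\qquad\text{for all }n\le N\text{ and }x,y\in\mathbb R^d.$$

*Proof.* Condition on a run of (9) that satisfies Lemma 7. On $\Omega$, write
$$f_n=\log(p_*/p_{\bar w_n})=\langle v_n,\phi\rangle,\qquad v_n=(\bar w_n-w^*,\,c_n).$$
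Here $c_n$ is a log-ratio of normalizing constants, and $|c_n|\le B|\bar w_n-w^*|$. Hence $|v_n|+\sup_\Omega|f_n|\lesssim|\bar w_n-w^*|$.

We have $\mathrm{KL}(p_*\|p_{\bar w_n})=\mathbb E_{p_*}[e^{-f_n}-1+f_n]$, and $e^{-x}-1+x\ge x^2/(2+|x|)$ for all real $x$. So $\mathbb E_{p_*}f_n^2\lesssim1/n$. Since $\gamma^\circ\le2p_*+2(\sqrt{\gamma^\circ}-\sqrt{p_*})^2$, (14) and Lemma 7(a) give
$$\mathbb E_{\gamma^\circ}f_n^2\le2\,\mathbb E_{p_*}f_n^2+4\lambda_*\sup_\Omega f_n^2\lesssim1/n.$$

Put $v=v_N-v_n$. Then $\mathbb E_{\gamma^\circ}\langle v,\phi\rangle^2\lesssim1/n$. Apply (13) to the bounded variables $-\langle v,\phi(X_i')\rangle^2$. With probability at least $1-\delta$, this gives $\sum_{i\le n}\langle v,\phi(X_i')\rangle^2\lesssim1$. Parts (a) and (b) of Lemma 7 give $S_n|v|^2\lesssim1$.

Thus $v^\top M_nv\le\Gamma^2$ for some $\Gamma\lesssim1$. Since $\langle v,\phi(y)-\phi(x)\rangle=\langle W-\bar w_n,U(y)-U(x)\rangle$, the Cauchy–Schwarz inequality and a union bound over $n$ finish the proof. ∎

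### C.3 The number of queries

Define the *reference chain* to use the same initial point, proposal increments and exponential variables as Algorithm 1, but to make every decision with $W$. Denote its states, proposals and exponential variables by $x_j,y_j,E_j$. On the event of Lemma 8, Algorithm 1 follows the reference chain exactly.

Let $\hat n$ be the final value of $n$. Then $Q\lesssim\hat n\le N$ on every run. We claim that for every power of two $n<N$,
$$\mathbb P(\hat n>n)\lesssim n^{-1/2}.\tag{19}$$
This implies $\mathbb P(Q>t)\lesssim t^{-1/2}$ for all $t\ge1$.

On the event of Lemma 8, $\hat n>n$ requires some $E_j$ to fall in an interval of length $2\rho_n(x_j,y_j)$. That interval is independent of $E_j$, whose density is at most one. Since $T\lesssim1$, it suffices to prove
$$\mathbb E\min\{1,2\rho_n(x_j,y_j)\}\lesssim n^{-1/2}\qquad\text{for each }j.\tag{20}$$

Condition on a run of (9) that satisfies Lemma 7. The reference chain is then independent of the $X_i'$. It takes $T$ Gaussian proposal steps from $\Omega$, so for some $R\le R'\lesssim1$, all $x_j$ and $y_j$ have norm at most $R'$ with probability at least $1-\delta$. Define
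$$\beta(x)=\mathbf 1\{|x|\le R'\}\;\mathbb E\|\phi(x)\|_n,$$
where the expectation is over the $X_i'$. The conditional expectation in (20) is at most $\delta+2\Gamma\,\mathbb E[\beta(x_j)+\beta(y_j)]$. We bound it with three estimates.

*Size of $\beta$.* Since $M_n\succeq S_nI$, we have $\sup\beta\lesssim S_n^{-1/2}$.

*Gaussian average of $\beta$.* Let $\varphi=\phi(X'_{n+1})$. Since $M_n+\varphi\varphi^\top\preceq(2+B^2)M_n$,
$$\mathbb E\|\varphi\|_n^2\le(2+B^2)\,\mathbb E\big[\varphi^\top(M_n+\varphi\varphi^\top)^{-1}\varphi\big]\le\frac{(2+B^2)(K+1)}{n+1}.$$
The last step holds because the $n+1$ corresponding quadratic forms are exchangeable and sum to at most $K+1$. Hence $\int\beta^2\gamma\lesssim1/n$.

Let $\gamma_\sigma=\mathcal N(0,(1+\sigma^2)I)$. Then $\int\gamma_\sigma^2/\gamma=(1-\sigma^4)^{-d/2}\le2$. By Cauchy–Schwarz, $\beta$ has mean $\lesssim n^{-1/2}$ under both $\gamma$ and $\gamma_\sigma$.

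*Distance from the Gaussian.* The reference chain preserves $\pi_W$, so its distance from $\pi_W$ never increases. By (14) and Lemma 7(a, b),
$$\mathrm{TV}(\operatorname{law}x_j,\gamma)\le2\,\mathrm{TV}(\gamma^\circ,p_W)+3\delta\lesssim\sqrt{\lambda_*}+N^{-1/2}\lesssim\sqrt{S_n/n}.$$
The law of $y_j$ is at least as close to $\gamma_\sigma$.

Together, these estimates give
$$\mathbb E[\beta(x_j)+\beta(y_j)]\lesssim n^{-1/2}+S_n^{-1/2}\sqrt{S_n/n}\lesssim n^{-1/2}.$$
This proves (20) and hence (19).

### C.4 The output law

Let $q'=\mathbb E\pi_W$ and $\hat w=\mathbb EW$. By (5), $F_k(\pi_w)\lesssim1$ for every $w$. Convexity of $F_k$ and Lemma 7(c) therefore give
$$F_k(q')-F_k(\gamma)\lesssim1/N.\tag{21}$$

Next we show that the mixture $q'$ is nearly stationary. Differentiating gives
$$\nabla\log(q'/\pi_{\hat w})=-\sum_k\chi_k\nabla V_k,\qquad\chi(x)=\frac{\mathbb E[(W-\hat w)\pi_W(x)]}{q'(x)}.$$
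With an independent copy $W'$ of $W$, we have $\chi q'=\frac12\mathbb E[(W-W')(\pi_W-\pi_{W'})]$. Factor the difference of densities and apply Cauchy–Schwarz to get $|\chi|^2q'\le2\,\mathbb E(\sqrt{\pi_W}-\sqrt{\pi_{W'}})^2$. By Lemma 7(a),
$$\int|\chi|^2q'\le8\,\mathbb EH(\pi_W,p_*)^2\lesssim1/N.$$
On $\Omega$ we use $|\nabla V_k|\lesssim1$. Outside $\Omega$ we use $|\chi|\le\sqrt2$ and the choice of $R$. This yields
$$\mathcal I(q'\|\pi_{\hat w})\lesssim1/N.\tag{22}$$

The algorithm only approximates $q'$ in total variation. Its last step converts this into a bound on Fisher information.

**Lemma 9.** *Let $q'$ be any mixture of the distributions $\pi_w$. Let $\tilde q$ be supported in $\Omega$ with $\mathrm{TV}(\tilde q,q')=\zeta$, and let $0<h\le1$. Then $q=\tilde q*\mathcal N(0,hI)$ satisfies, for every $w\in\mathcal W$,*
$$\mathcal I(q\|\pi_w)\lesssim\mathcal I(q'\|\pi_w)+h+\sqrt\zeta/h.$$

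*Proof.* For a finite measure $\alpha$, write
$$\alpha_h=\alpha*\mathcal N(0,hI),\qquad\iota(\alpha)=\frac{|\nabla\alpha_h+\alpha_h\nabla V_w|^2}{\alpha_h},$$
with $\iota(0)=0$. By Cauchy–Schwarz, $\iota$ is subadditive. For a Borel set $D$ and $\xi\sim\gamma$, Jensen's inequality gives
$$\int_D\iota(\alpha)\le\int\mathbb E\Big[\big|\nabla V_w(x+\sqrt h\,\xi)-\xi/\sqrt h\big|^2\,\mathbf 1_D(x+\sqrt h\,\xi)\Big]\,\alpha(dx).$$
Both $q'$ and $\tilde q$ have fourth moments $\lesssim1$. So if $\alpha\le q'$ or $\alpha\le\tilde q$, Cauchy–Schwarz gives
$$\int_D\iota(\alpha)\lesssim\sqrt{\alpha_h(D)}\,/\,h.\tag{23}$$

Write $\tilde q=\mu+\nu$ and $q'=\mu+\nu'$, where $\mu$ is the common part and $\nu,\nu'$ have mass $\zeta$. By (23), $\int\iota(\nu)$ and $\int\iota(\nu')$ are $\lesssim\sqrt\zeta/h$. The same bound holds for $\int_D\iota(\mu)$ with $D=\{\mu_h<\nu'_h\}$, since $\mu_h(D)\le\zeta$.

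Outside $D$ we have $\mu_h\ge\max\{\nu_h',q_h'/2\}$, so $\iota(\mu)\le4\iota(q')+2\iota(\nu')$ there. Hence
$$\mathcal I(q\|\pi_w)\le\int\iota(\mu)+\int\iota(\nu)\lesssim\int\iota(q')+\sqrt\zeta/h.$$
Finally, let $X\sim q'$. The score of $q_h'$ at $X+\sqrt h\,\xi$ is the conditional mean of $\nabla\log q'(X)$. Therefore
$$\int\iota(q')\le\mathbb E\big|\nabla\log q'(X)+\nabla V_w(X+\sqrt h\,\xi)\big|^2\le2\,\mathcal I(q'\|\pi_w)+2L^2dh.\qquad∎$$

*Proof of Theorem 2.* Let $\tilde q$ be the law of $x$ after step 3 of Algorithm 1, and let $q$ be the output law. Lemma 8 and the choices of $T$ and $R$ give $\zeta=\mathrm{TV}(\tilde q,q')\lesssim N^{-4}$. By Lemma 9 with $h=1/N$, together with (22) and (5),
$$\mathcal I(q\|\pi_{\hat w})\lesssim1/N,\qquad\mathrm{KL}(q\|\pi_{\hat w})\lesssim1/N.$$

The Hessians of the $U_k$ are bounded by $L$, so $|\mathbb E_qU-\mathbb E_{\tilde q}U|\lesssim h$. Cauchy–Schwarz gives $|\mathbb E_{\tilde q}U-\mathbb E_{q'}U|\lesssim\sqrt\zeta$. By (7),
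$$F_k(q)-F_k(q')\le\mathrm{KL}(q\|\pi_{\hat w})+\sqrt2\,|\mathbb E_qU-\mathbb E_{q'}U|\lesssim1/N.$$
With (21), this gives $F_k(q)-F_k(\gamma)\lesssim1/N$.

All three errors are thus at most $(KdL\log N)^{C'}/N$ for an absolute constant $C'$. Let $N\ge4$ be the least power of two for which this is at most $\epsilon^2$. Then (2), (3) and (4) hold, and $N\le(KdL\log(e/\epsilon))^{O(1)}\epsilon^{-2}$. The bounds on $Q$ were proved in Section C.3.

For the last statement, run the Metropolis chain for $\pi_1$ alone, followed by steps 3 and 4. This uses $\lesssim1$ queries. Lemma 9 with $q'=\pi_1$ and (5) give $\mathcal I(q\|\pi_1)\le\epsilon^2$ and $\mathrm{KL}(q\|\pi_1)\le\epsilon^2$. When $K=1$, the second bound also implies (2). ∎
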